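# Sharp variance bounds for event-specific rate models for recurrent events

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-specific rate models of Cox or Aalen type leave the dependence between a subject's recurrences unspecified, so the martingale variance formula can fail. We determine by how much. In a stratum whose cumulative rate is at most $\Lambda$, the ratio of the true variance to the martingale variance lies between $1-(1-e^{-\Lambda})^{1/2}$ and $1+\Lambda/2+(\Lambda+\Lambda^2/4)^{1/2}$. Neither constant can be improved. A finite-sample version holds with the Kaplan–Meier and Nelson–Aalen estimates in place of $e^{-\Lambda}$ and $\Lambda$. Between strata, in contrast, every correlation matrix can be approached. For two strata, we deduce the exact worst-case false positive rate of the total variation penalty.

## 1. Introduction

A common way to analyse repeated clinical events is to fit one regression for each event number, following Prentice et al. (1981). The regression may be read as a model for the intensity, in which case the process is Markov given the covariates. It may also be read as a model for the rate given only the current number of events, in the spirit of Pepe & Cai (1993). Bouaziz & Guilloux (2013) adopt the second reading, for both the Cox and Aalen models, and penalize the total variation of each coefficient across event numbers. Their limit laws involve residual processes that are not martingales, and they name this as the obstacle to a finite-sample theory.

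Estimation without the Markov property is well understood. Lin et al. (2000) justify sandwich variances for unstratified rate models, and Zhong & Cook (2019) study stratified and unstratified analyses with omitted covariates. For multistate processes, see Datta & Satten (2001), Glidden (2002) and Niessl et al. (2020). Maltzahn et al. (2020) argue that non-Markov behaviour adds variation to the Nelson–Aalen estimator, and examine Greenwood-type intervals by simulation. Mao (2026) decomposes the efficiency loss of the Aalen–Johansen estimator. These works express or estimate the variance under a given law. To our knowledge, the range of variances compatible with a given rate has not been determined.

We ask how far the event-specific residuals can be from behaving like martingales. Without stratification there is no limit: for a Poisson process with mean $\Lambda$ and a frailty of variance $\phi$, the variance is inflated by the factor $1+\phi\Lambda$. With stratification we find two sharp constants that depend on $\Lambda$ alone. The lower one is positive for every $\Lambda$, and is the harder to prove. We also show that stratification gives no control of the correlations between strata, on which the total variation penalty depends.

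Section 2 sets out the models and estimators. Section 3 states the bounds, their sharpness and the consequence for the penalty. The finite-sample inequality behind them is in Section 4, and numerical values are in Section 5. Section 6 lists extensions and open cases. All proofs are in the Appendix.

## 2. Models and estimators

### 2.1. Models

Let $N(t)$ count the recurrences observed up to time $t\in[0,\tau]$. It starts at zero, has unit jumps, and is stopped at the time $T$ of death or censoring. For $s=1,\ldots,B$, put
$$N^s(t)=1\{N(t)\ge s\},\qquad Y^s(t)=1\{T\ge t,\ N(t-)=s-1\}.$$
Thus $N^s$ jumps at most once, and $Y^s$ is the indicator of an interval that ends at this jump if there is one. With a $p$-dimensional covariate process $X$, the multiplicative and additive models for the nonnegative rate are
$$\rho_0(t,s,x)=\alpha_0(t,s)\exp\{\beta_0(s)^\top x\},\qquad \rho_0(t,s,x)=\alpha_0(t,s)+\beta_0(s)^\top x .$$

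**Assumption 1.** For all $s$ and $t$,
$$E\{N^s(t)\mid X\}=\int_0^tE\{Y^s(u)\mid X\}\,\rho_0(u,s,X(u))\,du .$$

**Assumption 2.** The paths of $X$ are left-continuous with right limits and are bounded by a constant. Each $\alpha_0(\cdot,s)$ is integrable.

For time-fixed covariates, Assumption 1 combines the rate model and the censoring condition of Bouaziz & Guilloux (2013). For time-dependent covariates it conditions on the whole path, so these must be external. No lower bound on the probability of being at risk is needed. The cumulative rate of stratum $s$ is
$$\Lambda_s=\operatorname{ess\,sup}\int_0^\tau\rho_0(t,s,X(t))\,dt<\infty .$$

### 2.2. Inference and penalty

We observe $n$ independent copies of $(N,T,X)$. The criterion in the multiplicative model is
$$L_n(\beta)=-\frac1n\sum_{s,i}\int\Big[\beta(s)^\top X_i-\log\sum_jY_j^s\exp\{\beta(s)^\top X_j\}\Big]dN_i^s .$$
In the additive model, with $\bar X^s$ the mean covariate in the risk set, it is
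$$L_n(\beta)=\frac1n\sum_{s,i}\int\Big[\tfrac12\{\beta(s)^\top(X_i-\bar X^s)\}^2Y_i^s\,dt-\beta(s)^\top(X_i-\bar X^s)\,dN_i^s\Big].$$
Write $\Delta\beta^j(s)=\beta^j(s)-\beta^j(s-1)$ and $\mathrm{TV}(\beta^j)=\sum_{s\ge2}|\Delta\beta^j(s)|$. The penalized estimator $\hat\beta$ minimizes $nL_n(\beta)+\lambda_n\sum_j\mathrm{TV}(\beta^j)$. The choice $\lambda_n=0$ gives the unconstrained estimator.

### 2.3. True and martingale covariances

Let $w_s(t)=\exp\{\beta_0(s)^\top X(t)\}$ in the multiplicative model and $w_s=1$ in the additive model. With the convention $0/0=0$, define
$$e(s,t)=\frac{E\{Y^s(t)w_s(t)X(t)\}}{E\{Y^s(t)w_s(t)\}},\qquad dM^s=dN^s-Y^s\rho_0\,dt,\qquad \xi(s)=\int\{X-e(s,\cdot)\}\,dM^s .$$
The objects we compare are
$$\Omega(s,r)=E\{\xi(s)\xi(r)^\top\},\qquad \Sigma(s)=E\int\{X-e(s,\cdot)\}^{\otimes2}\,dN^s .$$
When $\rho_0$ is an intensity, the $M^s$ are orthogonal martingales and $\Omega$ is block diagonal with blocks $\Sigma(s)$. We call this the Markov case. Finally, set $H(s)=\Sigma(s)$ in the multiplicative model and $H(s)=E\int\{X-e(s,\cdot)\}^{\otimes2}Y^s\,dt$ in the additive model.

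## 3. Asymptotic results

Assumptions 1 and 2 are in force throughout. We first record the limit law. It is that of Bouaziz & Guilloux (2013), with the joint covariance made explicit and their positivity condition removed.

**Proposition 1.** *Suppose that each $H(s)$ is nonsingular and that $\lambda_n/\sqrt n\to\lambda_0\ge0$. Then $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to the minimizer of*
$$\sum_s\big\{\tfrac12u(s)^\top H(s)u(s)-u(s)^\top W(s)\big\}+\lambda_0\sum_j\sum_{s\ge2}d_{js}(u).$$
*Here $W$ is centred Gaussian with covariance $\Omega$, and $d_{js}(u)$ equals $|\Delta u^j(s)|$ if $\Delta\beta_0^j(s)=0$ and $\operatorname{sgn}\{\Delta\beta_0^j(s)\}\Delta u^j(s)$ otherwise.*

Our main result involves the functions
$$\kappa_-(\Lambda)=1-(1-e^{-\Lambda})^{1/2},\qquad \kappa_+(\Lambda)=1+\frac\Lambda2+\Big(\Lambda+\frac{\Lambda^2}4\Big)^{1/2}.$$
Both are continuous and equal one at zero. The first decreases and the second increases.

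**Theorem 1.** *The following hold in both models.*

1. *$\Omega(1,1)=\Sigma(1)$.*
2. *For $s\ge2$, in the order of positive semidefinite matrices,*
$$\kappa_-(\Lambda_s)\,\Sigma(s)\le\Omega(s,s)\le\kappa_+(\Lambda_s)\,\Sigma(s).$$
3. *If $p=1$ and $X$ is time-fixed and binary, then $\kappa_+(\Lambda_s)$ can be replaced by $1+\Lambda_s$.*

The unconstrained estimator of $\beta_0(s)$ has asymptotic covariance $H(s)^{-1}\Omega(s,s)H(s)^{-1}$, so the same constants apply to all its linear combinations. For comparison, the triangle and Cauchy–Schwarz inequalities give the constants $(1-\Lambda^{1/2})_+^2$ and $(1+\Lambda^{1/2})^2$. The first of these is zero once $\Lambda\ge1$, whereas $\kappa_-(\Lambda)\ge e^{-\Lambda}/2$. In particular, $\Omega(s,s)$ is nonsingular whenever $\Sigma(s)$ is.

**Theorem 2.** *Let $p=1$, $2\le s\le B$ and $\Lambda>0$.*

1. *Let $\kappa$ be $\kappa_-(\Lambda)$ or $\kappa_+(\Lambda)$, let $\sigma_1,\ldots,\sigma_B>0$, and let $\Gamma$ be any $B\times B$ correlation matrix. Put $d_s=\kappa^{1/2}\sigma_s$, and $d_r=\sigma_r$ for $r\ne s$. There is a sequence of laws with $\beta_0=0$, no death or censoring, and $\Sigma(r)=\sigma_r^2$ for all $r$, along which*
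$$\Lambda_s\to\Lambda,\qquad \Lambda_r\to0\quad(r\ne s),\qquad \Omega(r,r')\to\Gamma_{rr'}d_rd_{r'} .$$
2. *There is a sequence of laws with a time-fixed binary covariate along which $\Lambda_s\to\Lambda$ and $\Omega(s,s)/\Sigma(s)\to1+\Lambda$.*

For $B=2$ and $p=1$ the two theorems give a complete description. Fix $\Sigma(1),\Sigma(2)>0$ and require $\Lambda_2\le\Lambda$. The closure of the set of attainable $\Omega$ then consists of all positive semidefinite matrices with $\Omega(1,1)=\Sigma(1)$ and $\Omega(2,2)/\Sigma(2)\in[\kappa_-(\Lambda),\kappa_+(\Lambda)]$.

In the proof of their first theorem, Bouaziz & Guilloux (2013) write the variance of a sum over strata as the sum of the variances. Theorem 2 shows that this does not follow from the rate model, even when the cumulative rates are small. The point matters because the penalty acts on differences between strata. Let $\Phi$ be the standard normal distribution function.

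**Corollary 1.** *In Proposition 1, let $p=1$ and $\lambda_0>0$, and suppose that $\beta_0(s)$ does not depend on $s$.*

1. *The false positive probability $\mathrm{pr}\{\mathrm{TV}(\hat\beta)\ne0\}$ has a limit, which is at most $\sum_{k<B}2\Phi(-\lambda_0/v_k)$. Here*
$$v_k=\sum_s|1(s\le k)-\omega_k|\{\kappa_s\Sigma(s)\}^{1/2},\qquad \omega_k=\sum_{s\le k}H(s)\Big/\sum_sH(s),$$
*with $\kappa_1=1$ and $\kappa_s=\kappa_+(\Lambda_s)$ for $s\ge2$.*
2. *In the multiplicative model with $B=2$, choose $\lambda_0$ as a function of $\Sigma(1)$ and $\Sigma(2)$ so that the limit is $2\Phi(-z)$ in the Markov case. For $\Lambda>0$, the supremum of the limit over all laws with $\Lambda_2\le\Lambda$ is*
$$2\Phi\big[-z\{1+\kappa_+(\Lambda)\}^{-1/2}\big].$$

## 4. Finite-sample results

Theorem 1 follows from a deterministic inequality. Fix a stratum $s$. Suppose that its events occur at distinct times $t_1<\cdots<t_m$, with $y_k\ge2$ subjects at risk at $t_k$. Define
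$$\hat\Lambda=\sum_k\frac1{y_k},\qquad \hat S=\prod_k\Big(1-\frac1{y_k}\Big),\qquad \hat M_{ik}=N_i^s(t_k)-N_i^s(t_k-)-\frac{Y_i^s(t_k)}{y_k}.$$

**Theorem 3.** *For every such data set and every nonzero $(h_1,\ldots,h_m)$,*
$$1-(1-\hat S)^{1/2}\ \le\ \frac{\sum_i\big(\sum_kh_k\hat M_{ik}\big)^2}{\sum_k(1-1/y_k)h_k^2}\ \le\ \kappa_+(\hat\Lambda).\tag{1}$$
*The ratio equals one if the risk sets decrease with time.*

For $h_k=1/(y_k-1)$, the numerator is the infinitesimal jackknife variance of $\log\hat S$ and the denominator is Greenwood's sum. Their agreement under right censoring alone is classical; see Efron (1981). Inequality (1) limits their disagreement under any pattern of delayed entry. The general singular value bound of Hong & Pan (1992), applied to the matrix defined in the Appendix, gives $\hat S/e$ on the left. That bound does not tend to one as $\hat S\to1$.

## 5. Numerical values

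Table 1 evaluates the formulas of Section 3; no simulation is involved. At $\Lambda=1/2$ the martingale formula can already miss half of the variance. In a two-arm trial, multiplying a Markov-based sample size for $\beta_0(s)$ by $1+\Lambda_s$ preserves the intended asymptotic precision under any dependence.

**Table 1.** *Sharp constants and worst-case asymptotic behaviour of procedures calibrated for the Markov case*

| $\Lambda$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\kappa_-(\Lambda)$ | 0.692 | 0.373 | 0.205 | 0.070 | 0.009 |
| $\kappa_+(\Lambda)$ | 1.370 | 2.000 | 2.618 | 3.732 | 5.828 |
| Coverage of a 95% interval for one coefficient (%) | 90.6 | 83.4 | 77.4 | 69.0 | 58.3 |
| False positive rate in Corollary 1, part 2, at nominal 5% (%) | 20.3 | 25.8 | 30.3 | 36.8 | 45.3 |

## 6. Discussion

The proof of the bounds in Theorem 1 uses only that a subject is at risk during one interval, which ends at the event if there is one. They therefore hold for any bounded deterministic weight and any transition out of a state that cannot be revisited, such as the illness-to-death transition without recovery. They also limit the error of resampling schemes that attach independent multipliers to events, as in Niessl et al. (2020), since these reproduce the martingale variance.

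Three cases are not settled. The laws in part 1 of Theorem 2 use a time-dependent covariate, and we have not found the best lower constant for time-fixed covariates. When several strata beyond the first have substantial cumulative rates, they need not be simultaneously extremal, so the $v_k$ in Corollary 1 may be improvable. Finally, Assumption 1 excludes internal covariates.

## Appendix: Proofs

### A key representation

Let $\delta_1,\ldots,\delta_n$ be the standard basis of $\mathbb R^n$, and let $1_J$ be the indicator vector of a set $J$. Call an $n\times n$ matrix $A$ a *risk matrix* if its $k$th column is
$$b_k=(1-q_k)^{-1/2}(\delta_k-q_k1_{R_k}),\qquad k\in R_k\subset\{k,\ldots,n\},$$
where either $|R_k|\ge2$ and $q_k=1/|R_k|$, or $R_k=\{k\}$ and $q_k=0$. Equivalently,
$$b_k=(1-q_k)^{1/2}\delta_k-q_k^{1/2}f_k,$$
where $f_k$ is the indicator of $R_k\setminus\{k\}$ scaled to unit length, and $f_k=0$ if $q_k=0$.

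The columns have unit length and $A$ is lower triangular. Hence $C=A^\top A$ is a correlation matrix with determinant $P=\prod_k(1-q_k)$. Deleting the first row and column of $A$ leaves a risk matrix.

**Lemma A1.** *For a risk matrix $A$ and any set $J$, $\|A^{-1}1_J\|^2\le(2/P-1)|J|$.*

*Proof.* Put $z=A^{-1}1_J$, $h_k=(1-q_k)^{-1/2}z_k$ and $P_k=\prod_{j\le k}(1-q_j)$. Let $u_k=\sum_{j\ge k}z_jb_j$, so that $u_1=1_J$ and $u_{n+1}=0$. The coordinates of $u_k$ below $k$ vanish, and
$$u_k(k)=(1-q_k)h_k,\qquad u_{k+1}(j)=u_k(j)+q_kh_k1(j\in R_k)\quad(j>k).$$
Since $1/P_{k-1}+q_k/P_k=1/P_k$, induction gives $0\le u_k(j)\le1/P_{k-1}$ and $0\le h_k\le1/P_k$. The coordinates of $b_k$ sum to zero or one, so those of every $u_k$ sum to at most $|J|$. Therefore
$$z_kb_k^\top u_{k+1}=-q_kh_k\sum_{j\in R_k}u_{k+1}(j)\ge-|J|\Big(\frac1{P_k}-\frac1{P_{k-1}}\Big).$$
Summing $\|u_k\|^2-\|u_{k+1}\|^2=z_k^2+2z_kb_k^\top u_{k+1}$ over $k$ gives $|J|\ge\|z\|^2-2|J|(1/P-1)$. ∎

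### The extreme eigenvalues

**Lemma A2.** *For a risk matrix, every eigenvalue of $C$ is at least $1-(1-P)^{1/2}$.*

*Proof.* We use induction on $n$; the case $n=1$ is trivial. Let $A_0$ be $A$ without its first row and column. Put $C_0=A_0^\top A_0$ and $q=q_1$, and regard $f=f_1$ as a vector in $\mathbb R^{n-1}$. Then
$$C=\begin{pmatrix}1&-q^{1/2}f^\top A_0\\-q^{1/2}A_0^\top f&C_0\end{pmatrix}.$$
If $q=0$, the claim follows from that for $C_0$. Otherwise write $\det C=1-\gamma^2$ and $\det C_0=1-\gamma_0^2$, so that
$$0\le\gamma_0<\gamma<1,\qquad q=\frac{\gamma^2-\gamma_0^2}{1-\gamma_0^2}.$$
Let $\nu$ be the spectral measure of $A_0A_0^\top$ at the unit vector $f$. It is a probability measure on the eigenvalues of $C_0$, which are at least $1-\gamma_0$ by the induction hypothesis. Lemma A1 applied to $A_0$ gives
$$\int\frac1x\,d\nu(x)=\|A_0^{-1}f\|^2\le\frac{1+\gamma_0^2}{1-\gamma_0^2}.\tag{A1}$$

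Suppose that $C$ has an eigenvalue below $1-\gamma$. The block $C_0-(1-\gamma)I$ is positive definite, so its Schur complement in $C-(1-\gamma)I$ is negative. That is,
$$\int\frac x{x-1+\gamma}\,d\nu(x)>\frac\gamma q.\tag{A2}$$

Next let $\varphi(x)=x-1-\log x$. This function is nonnegative, strictly decreasing on $(0,1]$ and increasing on $[1,\infty)$. Since $C$ has trace $n$, its eigenvalues $x_j$ satisfy
$$\sum_j\varphi(x_j)=-\log(1-\gamma^2)=\varphi(1-\gamma)+\varphi(1+\gamma).$$
One eigenvalue is below $1-\gamma$, so all of them are below $1+\gamma$. Thus $(1+\gamma)I-C$ is positive definite. It follows that $\nu$ is carried by $[1-\gamma_0,1+\gamma)$, and a second Schur complement gives
$$\int\frac x{1+\gamma-x}\,d\nu(x)<\frac\gamma q.\tag{A3}$$

We show that (A1)–(A3) are incompatible, by the Chebyshev–Markov method for moment problems (Karlin & Studden, 1966). Let $\nu^*$ put mass $(1+\gamma_0)/2$ at $1-\gamma_0$ and mass $(1-\gamma_0)/2$ at $1+\gamma_0$. It gives equality in (A1). It also gives equality in (A2) and (A3), because both integrals equal
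$$\frac{1-\gamma_0^2}2\Big(\frac1{\gamma-\gamma_0}+\frac1{\gamma+\gamma_0}\Big)=\frac\gamma q .$$
The function
$$G(x)=\frac{(x-1+\gamma_0)(x-1-\gamma_0)^2}{x(x-1+\gamma)(1+\gamma-x)}$$
is nonnegative on $[1-\gamma_0,1+\gamma)$ and vanishes on the support of $\nu^*$. By partial fractions,
$$G(x)=c_0+\frac{c_1}x-\frac{c_2\,x}{x-1+\gamma}+\frac{c_3\,x}{1+\gamma-x},$$
where $c_0$ is a constant and
$$c_1=\frac{(1-\gamma_0)(1+\gamma_0)^2}{1-\gamma^2},\qquad c_2=\frac{(\gamma-\gamma_0)(\gamma+\gamma_0)^2}{2\gamma(1-\gamma)^2},\qquad c_3=\frac{(\gamma+\gamma_0)(\gamma-\gamma_0)^2}{2\gamma(1+\gamma)^2}$$
are positive. Hence (A1)–(A3) imply $\int G\,d\nu<\int G\,d\nu^*=0$, a contradiction. ∎

**Lemma A3.** *For a risk matrix, every eigenvalue of $C$ is at most $\kappa_+(\Lambda)$, where $\Lambda=\sum_kq_k$.*

*Proof.* The matrices $C$ and $AA^\top$ have the same eigenvalues, so we bound $\|A^\top\psi\|^2$ for $\psi\in\mathbb R^n$. Let $\theta_+$ and $\theta_-$ be the norms of the positive and negative parts of $\psi$. Changing sign if necessary, assume $\theta_+\ge\theta_-$. Put $a_k=f_k^\top\psi$. Since $f_k$ is nonnegative with norm at most one, $|a_k|\le\theta_+$.

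Let $\mathcal K=\{k:\psi_ka_k<0\}$. For $k\in\mathcal K$, the Cauchy–Schwarz inequality bounds $a_k^2$ by the sum of $\psi_j^2$ over those $j>k$ with $\psi_j\psi_k<0$. Each pair of coordinates of opposite signs thus appears at most once, and
$$\sum_{k\in\mathcal K}\psi_k^2a_k^2\le\theta_+^2\theta_-^2 .$$
Consequently
$$\begin{aligned}\|A^\top\psi\|^2&=\sum_k\{(1-q_k)^{1/2}\psi_k-q_k^{1/2}a_k\}^2\\&\le\|\psi\|^2+\Lambda\theta_+^2+2\sum_{k\in\mathcal K}q_k^{1/2}|\psi_ka_k|\\&\le(1+\Lambda)\theta_+^2+2\Lambda^{1/2}\theta_+\theta_-+\theta_-^2 .\end{aligned}\tag{A4}$$
The last quadratic form has trace $2+\Lambda$ and determinant one, so its larger eigenvalue is $\kappa_+(\Lambda)$. ∎

### A technical lemma

Fix $s$ and drop it from the notation. Let $E_n=\sum_iY_iw_iX_i/\sum_iY_iw_i$.

**Lemma A4.** *We have $\sum_i\int(E_n-e)\,dM_i=o_p(n^{1/2})$.*

*Proof.* We treat one coordinate. Let $y(t)=EY(t)$, let $\bar\rho$ be a deterministic integrable bound on the rate, and let $K$ denote constants. For a set $I$ of at most two subjects, put
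$$m_I=\sum_{j\notin I}Y_j,\qquad g_I=\sum_{j\notin I}Y_jw_j(X_j-e)\Big/\sum_{j\notin I}Y_jw_j .$$
The sum in the lemma equals $\sum_i\int g_\emptyset\,dM_i$. The weights are bounded above and away from zero. With the binomial law of $m_I$, this gives, for $i\notin I$ and $n\ge3$,
$$|g_I-g_{I\cup\{i\}}|\le\frac{KY_i}{1+m_{I\cup\{i\}}},\qquad E(1+m_I)^{-l}\le\frac K{(ny)^{l}}\quad(l=1,2).$$
Let $D_i=\int g_{\{i\}}\,dM_i$. The case $l=1$ yields
$$\sum_iE\Big|\int g_\emptyset\,dM_i-D_i\Big|\le K\int\bar\rho\,dt ,$$
so it suffices to show that $E(\sum_iD_i)^2=o(n)$.

For bounded deterministic $g$, the Cauchy–Schwarz inequality gives $E(\int g\,dM)^2\le K\int g^2y\bar\rho\,dt$. Apply this conditionally on the other subjects. As $Eg_{\{1\}}(t)^2\to0$ wherever $y(t)>0$, we obtain $ED_1^2\to0$.

For $i=1,2$, put $D_i'=\int g_{\{1,2\}}\,dM_i$. Both $D_i$ and $D_i'$ have mean zero given all subjects other than $i$. Also $D_1'$ does not involve subject 2, and $D_2'$ does not involve subject 1. Hence
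$$|E(D_1D_2)|=|E(D_1-D_1')(D_2-D_2')|\le E(D_1-D_1')^2\le K\int\frac{y}{(ny)^2}\,y\bar\rho\,dt=O(n^{-2}).$$
Thus $E(\sum_iD_i)^2=o(n)+O(1)$. ∎

### Proof of Theorem 3

Label the subjects so that subject $k$ has the event at $t_k$. For $k\le m$, let $R_k$ be the risk set at $t_k$ and $q_k=1/y_k$. For $k>m$, let $R_k=\{k\}$ and $q_k=0$. This defines a risk matrix with $P=\hat S$ and $\sum_kq_k=\hat\Lambda$.

Put $z_k=(1-q_k)^{1/2}h_k$ for $k\le m$, and $z_k=0$ otherwise. The ratio in (1) is $\|Az\|^2/\|z\|^2$, so Lemmas A2 and A3 give the bounds. If the risk sets decrease and $k<j\le m$, then $b_k$ is constant on $R_j$, while $b_j$ is supported on $R_j$ and sums to zero. So $b_1,\ldots,b_m$ are orthonormal and the ratio is one. ∎

### Proof of Theorem 1

Fix $s$ and $a\in\mathbb R^p$, and condition on $X$. The functions
$$h(t)=a^\top\{X(t)-e(s,t)\},\qquad \rho(t)=\rho_0(t,s,X(t)),\qquad y(t)=E\{Y^s(t)\mid X\}$$
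are then deterministic. It suffices to compare $E(\int h\,dM^s)^2$ with $\sigma^2=\int h^2y\rho\,dt$ under the conditional law, and then to integrate over $X$.

*Proof of 1 and 2.* Draw $n$ independent subjects from the conditional law. Add $\lceil\epsilon n\rceil$ subjects who are always at risk and have no event. The event times are almost surely distinct, so Theorem 3 applies.

By the Glivenko–Cantelli theorem, the number at risk divided by $n$ converges uniformly to $y+\epsilon$, almost surely. Likewise, for each bounded measurable $g$, $n^{-1}\sum_i\int_0^tg\,dN_i^s$ converges uniformly in $t$ to $\int_0^tgy\rho$. Put $\rho_\epsilon=\rho y/(y+\epsilon)$. Since also $y_k\ge\epsilon n$, we get
$$\sup_t\Big|\sum_{t_k\le t}\frac{h(t_k)}{y_k}-\int_0^th\rho_\epsilon\Big|\to0,\qquad \hat\Lambda\to\int\rho_\epsilon\le\Lambda_s,\qquad \hat S\to\exp\Big(-\int\rho_\epsilon\Big).$$
Each $Y_i^s$ is the indicator of an interval. With $h_k=h(t_k)$, the residuals in (1) therefore converge, uniformly in $i$, to $\int h\,dN_i^s-\int hY_i^s\rho_\epsilon\,dt$. Dividing both sums in (1) by $n$ and applying the law of large numbers gives
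$$\kappa_-(\Lambda_s)\sigma^2\le E\Big(\int h\,dN^s-\int hY^s\rho_\epsilon\,dt\Big)^2+\epsilon\Big(\int h\rho_\epsilon\,dt\Big)^2\le\kappa_+(\Lambda_s)\sigma^2 .$$
As $\epsilon\to0$, the middle expression tends to $E(\int h\,dM^s)^2$ by dominated convergence. This proves 2. For $s=1$ the risk sets decrease, so both constants may be replaced by one, which proves 1.

*Proof of 3.* Wherever subjects can be at risk, $e(s,t)$ lies between the two values of $X$. So $h$ has constant sign there, and
$$\Big(\int h\,dM^s\Big)^2\le\Big(\int h\,dN^s\Big)^2+\Big(\int hY^s\rho\,dt\Big)^2 .$$
The first term has expectation $\sigma^2$. The second has expectation at most $\Lambda_s\sigma^2$ by the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 2

*Proof of 1.* We describe a population by unnormalized masses on a convenient time interval. Normalizing the masses and mapping the interval affinely onto $[0,\tau]$ changes neither the cumulative rates nor the ratios below. Let $\epsilon=\Lambda/(2\ell)$, where the integer $\ell$ tends to infinity. Write $U_r$ for the time of the $r$th event.

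*Core subjects.* These have $B$ events and are of two types. For type 2, $U_{s-1}$ is uniform on $(-1,0]$ and $U_s$ is uniform on $I=(\Lambda+1,\Lambda+2]$. The remaining choices depend on $\kappa$.

- For $\kappa_+$, type 2 has mass one and type 1 has mass $\Lambda$. For type 1, $U_s$ is uniform on $\bigcup_{k=1}^\ell((2k-1)\epsilon,2k\epsilon]$ and $U_{s-1}=U_s-\epsilon$. Set $g_s=-b$ on this union.
- For $\kappa_-$, type 2 has mass $e^{-\Lambda}$ and type 1 has mass $1-e^{-\Lambda}$. For type 1, $U_{s-1}$ is uniform on $(-2,-1]$ and $U_s$ has mass density $e^{-t}$ on $(0,\Lambda]$. Set $g_s(t)=be^t$ on $(0,\Lambda]$.

In both cases set $g_s=a$ on $I$ and $g_s=0$ elsewhere. The constants $a$ and $b$ are chosen below.

*Reserve subjects.* For each $r=1,\ldots,B$, add a mass $\epsilon^{r-1-B}$ of subjects with exactly $r-1$ events. For those who have an $(s-1)$th event, its time is uniform on $(\Lambda,\Lambda+1]$.

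All event times not yet specified are uniform on disjoint unit windows. There is one window for each event number and each of the three groups: type 1, type 2 and reserve. The windows are arranged by increasing event number. They lie before $-2$ for event numbers below $s-1$, and after $\Lambda+2$ for event numbers $s$ and above.

Let $\alpha_0(t,r)$ be the mass density of $U_r$ divided by the mass at risk. The subjects with an $r$th event have mass $O(\epsilon^{r-B})$. Apart from the $s$th events of type 1, all $r$th events occur while the reserve of mass $\epsilon^{r-1-B}$ is at risk. They therefore contribute $O(\epsilon)$ to $\Lambda_r$.

*Residuals in stratum $s$.* Put $\eta_r=\int g_r\,dM^r$. Let $\|\eta_r\|$ be its $L^2$ norm for the mass measure, and let $\|g_r\|^2$ be the integral of $\int g_r^2\,dN^r$ for that measure. By the Cauchy–Schwarz inequality, the term $\int_Ig_sY^s\alpha_0\,dt$ has squared norm $O(\epsilon)$. We show that $\|\eta_s-\eta\|\to0$, where $\eta$ is a constant $\eta^{(j)}$ on type $j$ and zero on the reserve.

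For $\kappa_+$, the mass at risk on $(0,\Lambda]$ lies between $1$ and $1+2\epsilon$. So $\Lambda_s\to\Lambda$, and a subject of type 1 accumulates a rate of at most $2\epsilon$. Hence $\eta^{(1)}=-b$, $\eta^{(2)}=a+\Lambda b$ and
$$\frac{\|\eta\|^2}{\|g_s\|^2}=\frac{\Lambda b^2+(a+\Lambda b)^2}{\Lambda b^2+a^2}.$$
This is the Rayleigh quotient at $(\Lambda^{1/2}b,a)$ of the last form in (A4). We choose $a$ and $b$ to make it equal $\kappa_+(\Lambda)$.

For $\kappa_-$, the mass at risk at $t\in(0,\Lambda]$ is $e^{-t}$. The rate there is one, so again $\Lambda_s\to\Lambda$. Now $\eta^{(1)}=b$ and $\eta^{(2)}=a-b(e^\Lambda-1)$, whence
$$\|g_s\|^2=b^2(e^\Lambda-1)+a^2e^{-\Lambda},\qquad \|\eta\|^2=\|g_s\|^2-2ab(1-e^{-\Lambda}).$$
Taking $b=(e^\Lambda-1)^{-1/2}$ and $a=e^{\Lambda/2}$ gives $\|\eta\|^2/\|g_s\|^2=\kappa_-(\Lambda)$.

*The other strata.* For $r\ne s$, let $g_r$ equal $\eta^{(j)}$ on the range of $U_r$ for type $j$, and zero elsewhere. Then $\int g_r\,dN^r=\eta$ and $\|g_r\|=\|\eta\|$. The Cauchy–Schwarz inequality gives $\|\eta_r-\eta\|^2\le\Lambda_r\|\eta\|^2\to0$.

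*The covariate.* Let $\zeta=\Gamma^{1/2}\varepsilon$, where $\varepsilon$ is a vector of independent random signs, independent of $N$. With $\mu$ the total mass, set
$$X(t)=\mu^{1/2}\sum_r\sigma_r\zeta_r\,g_r(t)/\|g_r\| .$$
Assumptions 1 and 2 hold in both models with $\beta_0=0$, and $e=0$. Only $r$th events occur where $g_r\ne0$, so $\xi(r)=\mu^{1/2}\sigma_r\zeta_r\eta_r/\|g_r\|$. Therefore $\Sigma(r)=\sigma_r^2$ and
$$\Omega(r,r')=\Gamma_{rr'}\sigma_r\sigma_{r'}\frac{\langle\eta_r,\eta_{r'}\rangle}{\|g_r\|\,\|g_{r'}\|}\to\Gamma_{rr'}d_rd_{r'} .$$

*Proof of 2.* Take the population used for $\kappa_+$, and delete the $s$th and later events of all subjects except those of type 1. Let $X$ be an independent random sign. Then $\Lambda_s\to\Lambda$, and $M^s(\tau)$ tends to $1$ on type 1 and to $-\Lambda$ on type 2. It is zero on the reserve. Hence $\Omega(s,s)/\Sigma(s)\to(\Lambda+\Lambda^2)/\Lambda=1+\Lambda$. ∎

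### Proof of Proposition 1

In either model, the gradient of $-nL_n$ with respect to $\beta(s)$ at $\beta_0$ is $\sum_i\int(X_i-E_n)\,dM_i^s$. By Lemma A4 this equals $n^{1/2}W_n(s)+o_p(n^{1/2})$, where $W_n(s)=n^{-1/2}\sum_i\xi_i(s)$. The central limit theorem gives $W_n\to W$ in distribution, jointly over $s$.

The Hessian of $L_n$ at $\beta_0$ is block diagonal. Its $s$th block integrates the bounded, weighted covariance of $X$ in the risk set. The integration is against $n^{-1}\sum_idN_i^s$ in the multiplicative model, and against $n^{-1}\sum_iY_i^s\,dt$ in the additive model. This covariance converges at each $t$ with $EY^s(t)>0$, also conditionally on any one subject. By dominated convergence and the law of large numbers, the block tends to $H(s)$ in probability. The third derivatives of $L_n$ are uniformly bounded. Hence, for fixed $u$,
$$n\{L_n(\beta_0+n^{-1/2}u)-L_n(\beta_0)\}=\sum_s\big\{\tfrac12u(s)^\top H(s)u(s)-u(s)^\top W_n(s)\big\}+o_p(1).\tag{A5}$$
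The corresponding increment of the penalty tends to $\lambda_0\sum_{j,s}d_{js}(u)$.

We conclude with the convexity lemma used by Knight & Fu (2000). If finite convex random functions converge in finite-dimensional distributions to a function with an almost surely unique minimizer, then their minimizers converge in distribution to it. ∎

### Proof of Corollary 1

*Proof of 1.* With probability tending to one, $L_n$ is strictly convex and has a minimizer $\tilde\beta$ among constant sequences. Taking the differences $\Delta\beta(s)$ as coordinates, the subgradient conditions show that $\hat\beta$ is constant if and only if
$$\max_{k<B}\Big|\sum_{s\le k}n\,\frac{\partial L_n}{\partial\beta(s)}(\tilde\beta)\Big|\le\lambda_n .$$
By (A5) and convexity, $n^{1/2}(\tilde\beta-\beta_0)=\sum_sW_n(s)/\sum_sH(s)+o_p(1)$. Expanding the gradient, the sums above divided by $-n^{1/2}$ converge jointly to
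$$Z_k=\sum_s\{1(s\le k)-\omega_k\}W(s).$$
Since $\max_k|Z_k|$ has no atom at $\lambda_0>0$, the false positive probability tends to $\mathrm{pr}(\max_k|Z_k|>\lambda_0)$. Theorem 1 and Minkowski's inequality give $\operatorname{var}(Z_k)\le v_k^2$, and a union bound completes the proof.

*Proof of 2.* Write $\omega=\omega_1$ and $\kappa=\kappa_+(\Lambda)$. In the Markov case, $Z_1$ has variance $v_0^2=\omega(1-\omega)\{\Sigma(1)+\Sigma(2)\}$, so $\lambda_0=zv_0$. For any law with $\Lambda_2\le\Lambda$,
$$\frac{\operatorname{var}(Z_1)^{1/2}}{v_0}\le(1-\omega)^{1/2}+(\kappa\omega)^{1/2}\le(1+\kappa)^{1/2}.$$
The second inequality is an equality at $\omega=\kappa/(1+\kappa)$. Equality in the first is approached by applying Theorem 2 with $\Gamma_{12}=-1$ at a cumulative rate $\Lambda'<\Lambda$, and then letting $\Lambda'\uparrow\Lambda$. ∎
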